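\documentclass[a4paper,oneside]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\en}[1]{\lVert#1\rVert_{\mathcal A_h}}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\J}{\mathcal J}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf A penalty-robust two-level algorithm for HDG methods
with reduced stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the penalty $\tau/h$ affects two-level algorithms for the
hybridizable discontinuous Galerkin (HDG) method of degree $k+1$ in the
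elements and $k$ on the faces, for diffusion problems on simplicial meshes in
dimension $d=2,3$. Gauss--Seidel smoothing with the conforming linear auxiliary
space is shown to converge uniformly in $h$ and $\tau$ if and only if $k=0$, or
$d=2$ and $k$ is even. In all other cases the condition number on quasi-uniform
meshes is at least of order $\min\{\tau,h^{-2}\}$, even with overlapping blocks
of diameter $O(h)$. The reason is that the trace system contains lowest-order
$H(\curl)$ problems and, for $d=3$ and $k\notin\{0,1,3\}$, also $H(\dv)$
problems on a three-sheeted cover of the mesh. With the corresponding N\'ed\'elec
and Raviart--Thomas auxiliary spaces and a vertex-patch smoother, the rate
becomes independent of the mesh size and of the penalty, for every fixed $k$ and
on all shape regular meshes. This requires uniformly convergent auxiliary solvers
and, for $d=3$, comparable penalties on neighboring elements. No elliptic
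regularity is needed.
\end{abstract}

\section{Introduction}

Hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} reduce a diffusion
problem to a symmetric positive definite (SPD) system for unknowns on the faces
of the mesh. An economical member of this family takes polynomials of degree
$k+1$ for the potential and of degree $k$ for the flux and the trace, and
penalizes only the projection of the jump onto degree $k$. This reduced
stabilization, known after Lehrenfeld and Sch\"oberl, appeared in
\cite{Lehrenfeld} and was analyzed in \cite{Oikawa1,LiXie}. It is also used in
weak Galerkin (WG) methods \cite{MWY} and in mixed-order hybrid high-order (HHO)
methods \cite{CDE}.

The penalty on an element $T$ has the form $\alpha_T=\tau_Th_T^{-1}$, and
$\tau_T$ may be arbitrarily large. Oikawa \cite{Oikawa2} showed, for the Stokes
equations, that a nonconforming method of degree $k+1$ is obtained in the limit.
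Large values also arise unintentionally: multiplying the diffusion coefficient by
$\varepsilon$ at fixed penalty changes the matrix, up to a scalar factor, as
dividing $\tau_T$ by $\varepsilon$ does.

Several fast solvers are available for trace systems. Cockburn et al.\
\cite{CDGT} (2014) and Chen et al.\ \cite{CWWY} (2015) used conforming linear
elements as an auxiliary space for HDG and WG methods. Li, Xie and Zhang
\cite{LXZ} (2016) proved that this space and a Gauss--Seidel smoother give a
uniformly convergent two-level algorithm without quasi-uniformity or additional
regularity; the method considered here is their Type 4. Fu \cite{Fu} (2020)
obtained uniformity in a reaction coefficient for the primal method with reduced
stabilization. Multigrid methods with trace spaces on all levels were analyzed
by Lu et al.\ \cite{LRK} (2022) and Di Pietro et al.\ \cite{DDKMR} (2024). In
these works $\alpha_Th_T$ is bounded, and the bound enters the constants. To our
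knowledge, the case of large $\tau_T$ has not been studied for the reduced
stabilization.

We ask whether the algorithm of \cite{LXZ} remains uniform for large penalties
and, if it does not, what is missing from it. The model problem is
\begin{equation}\label{eq:model}
-\dv(\bm a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\Omega\subset\mathbb R^d$ ($d=2,3$) is a bounded Lipschitz polyhedral
domain, $f\in L^2(\Omega)$, and $\bm a$ is bounded, measurable and uniformly SPD.
The theory of nearly singular problems \cite{Schoeberl,LWXZ,Bhat} suggests
enlarging the blocks of the smoother until they capture the kernel of the penalty
term. It turns out that this does not suffice, even if the whole kernel is
treated exactly. Our results, for fixed $k$ and uniformly convergent subspace
solvers, are the following.
\begin{itemize}
\item The algorithm of \cite{LXZ} is uniform in the mesh size and the penalty
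exactly when $k=0$, or $d=2$ and $k$ is even. Otherwise, on quasi-uniform meshes
with $\tau_T=\tau\geqslant1$, its condition number lies between constant
multiples of $\min\{\tau,h^{-2}\}$ and $\tau$. The lower bound persists for blocks
of diameter $O(h)$ with bounded overlap, and for conforming or Crouzeix--Raviart
auxiliary spaces of degree up to $k+1$ (Theorem \ref{thm:slow}).

\item The missing auxiliary spaces come from the de Rham complex. For $d=2$ and
odd $k$ one needs a copy of the lowest-order N\'ed\'elec space. For $d=3$ we use
$\lceil k/2\rceil-\lfloor k/3\rfloor$ such copies, and
$\lfloor k/2\rfloor-\lfloor k/3\rfloor$ copies of a three-sheeted
Raviart--Thomas space. Together with vertex patches and the conforming space they
give a uniform rate on every shape regular mesh, provided for $d=3$ that
neighboring penalties are comparable (Theorem \ref{thm:robust}).

\item When these spaces are needed but omitted, the $n$th eigenvalue of the
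preconditioned operator with vertex patches has the exact order
$\tau^{-1}+h^2n^{2/d}$. Here we assume $\tau_T=\tau\geqslant1$, a quasi-uniform
mesh, a domain homeomorphic to a ball and, if $d=3$ and $k\notin\{1,3\}$, a
four-colorable mesh (Theorem \ref{thm:spectrum}).
\end{itemize}

Two ingredients come from work on nonconforming elements. The role of the parity
of the degree on triangles goes back to Fortin and Soulie \cite{FS}. On
tetrahedra we decompose the orthogonal polynomials on a face under permutations
of its vertices, as Ciarlet, Dunkl and Sauter \cite{CDS} did to construct
Crouzeix--Raviart functions. We use this decomposition to split the penalty term.

Section \ref{sec:pre} recalls the HDG method and subspace correction. Section
\ref{sec:alg} contains the algorithm, the main results and their proofs. Section
\ref{sec:appl} treats special cases and related methods, and Appendix
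\ref{sec:app} constructs the edge functionals needed for $d=3$.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}

Let $\Th$ be a conforming, shape regular simplicial mesh of $\Omega$, with element
diameters $h_T$ and $h=\max h_T$. The barycenters of an element $T$ and a face $F$
are $\bm x_T$ and $\bm x_F$; the letters $a,b,c,z$ denote vertices. We fix
$k\geqslant0$ and put $p=k+1$. The space $M(\partial T)$ consists of the functions
that lie in $P_k(F)$ on each face $F$ of $T$, and $P_T^\partial$ is the
$L^2$-projection onto it. The space $M_h$ consists of the facewise polynomials of
degree $k$ on the skeleton that vanish on boundary faces. With $m_T(\mu)$ the mean
of $\mu$ over $\partial T$, set
\[
|\mu|_{h,\partial T}^2=h_T^{-1}\norm{\mu-m_T(\mu)}_{\partial T}^2,\qquad
|\mu|_h^2=\sum_{T\in\Th}|\mu|_{h,\partial T}^2 .
\]
Let $V_h\subset H_0^1(\Omega)$ be the linear Lagrange space and $I_h:V_h\to M_h$
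the facewise $L^2$-projection of the trace. Let $\bm N_h\subset H_0(\curl;\Omega)$
be the lowest-order N\'ed\'elec space, with degrees of freedom
$w_{ab}=\int_a^b\bm w\cdot d\bm x=-w_{ba}$. For $d=2$ the curl is a scalar.

The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on $k$, $\Omega$, the
shape regularity, the ellipticity bounds of $\bm a$, and the numbers
$\omega,\nu,\gamma$ in the assumptions below. They depend on the quasi-uniformity
constant only where quasi-uniformity is assumed. They never depend on $h$ or on
the size of the penalties.

By \cite[Lemma 3.5]{LXZ}, there is a linear operator $\mathcal G_h:M_h\to V_h$ with
\begin{equation}\label{eq:avg}
|\mathcal G_h\lambda|_{1,\Omega}^2+\sum_{T\in\Th}h_T^{-1}
\norm{\lambda-I_h\mathcal G_h\lambda}_{\partial T}^2\lesssim|\lambda|_h^2,
\qquad\forall\lambda\in M_h.
\end{equation}

\subsection{HDG method}

Let $\alpha_T=\tau_Th_T^{-1}$ with $\tau_T>0$. For $u\in P_p(T)$ and
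$\lambda\in M(\partial T)$ define $\bm\sigma(u,\lambda)\in[P_k(T)]^d$ by
\begin{equation}\label{eq:sigma}
\begin{split}
(\bm a^{-1}\bm\sigma(u,\lambda),\bm q)_T
&=-(u,\dv\bm q)_T+\langle\lambda,\bm q\cdot\bm n\rangle_{\partial T}\\
&=(\nabla u,\bm q)_T+\langle\lambda-P_T^\partial u,\bm q\cdot\bm n\rangle_{\partial T},
\qquad\forall\bm q\in[P_k(T)]^d .
\end{split}
\end{equation}
The local HDG problem determines $u$ from $\lambda$ through
\[
-(v,\dv\bm\sigma(u,\lambda))_T+\alpha_T\langle P_T^\partial u-\lambda,v\rangle_{\partial T}=0,
\qquad\forall v\in P_p(T).
\]
This is the Euler equation of the minimum in
\begin{equation}\label{eq:aT}
a_T(\lambda,\lambda)=\min_{u\in P_p(T)}\Big\{\lVert\bm a^{-1/2}\bm\sigma(u,\lambda)\rVert_T^2
+\alpha_T\lVert P_T^\partial u-\lambda\rVert_{\partial T}^2\Big\}.
\end{equation}
The trace system for \eqref{eq:model} is $\mathcal A_h\lambda_h=b_h$, where
$\mathcal A_h:M_h\to M_h'$ is the operator of the form $a_h=\sum_Ta_T$; see
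\cite{CGL,LXZ}. We write $\en\lambda^2=a_h(\lambda,\lambda)$, and introduce
\[
\delta_T(\lambda)=\min_{u\in P_p(T)}\lVert P_T^\partial u-\lambda\rVert_{\partial T},\qquad
Z_h=\{\lambda\in M_h:\delta_T(\lambda)=0\ \ \forall T\in\Th\}.
\]
Thus $Z_h$ consists of the projected traces of the Crouzeix--Raviart space of
degree $p$, that is, of the piecewise $P_p$ functions whose jumps and boundary
values are orthogonal to $P_k$ on each face. In particular $I_hV_h\subset Z_h$.

\begin{lem}\label{lem:energy}
For all $\tau_T>0$ and $\lambda\in M(\partial T)$,
\begin{equation}\label{eq:energy}
a_T(\lambda,\lambda)\sim|\lambda|_{h,\partial T}^2+\tau_Th_T^{-1}\delta_T(\lambda)^2 .
\end{equation}
\end{lem}
\begin{proof}
Adding a constant to $\lambda$ changes neither side, so let $m_T(\lambda)=0$.
Clearly $a_T(\lambda,\lambda)\geqslant\alpha_T\delta_T(\lambda)^2$. The
Raviart--Thomas space of index $k$ contains a field with $\dv\bm q=0$,
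$\bm q\cdot\bm n=\lambda$ and $\norm{\bm q}_T\lesssim h_T^{1/2}\norm\lambda_{\partial T}$.
Being solenoidal, it lies in $[P_k(T)]^d$. Inserting it in \eqref{eq:sigma} gives
$|\lambda|_{h,\partial T}\lesssim\norm{\bm\sigma(u,\lambda)}_T$ for every $u$.

Conversely, let $\lambda'$ be the $L^2(\partial T)$-projection of $\lambda$ onto
$P_T^\partial P_p(T)$. A right inverse of $P_T^\partial$ on the reference simplex
provides $u$ with $P_T^\partial u=\lambda'$ and
$\norm{\nabla u}_T\lesssim h_T^{-1/2}\norm{\lambda'}_{\partial T}$. The second line
of \eqref{eq:sigma} gives $\norm{\bm\sigma(u,\lambda)}_T\lesssim|\lambda|_{h,\partial T}$,
and we use this $u$ in \eqref{eq:aT}.
\end{proof}

\subsection{Subspace correction}\label{ssec:ssc}

Let $X_1,\dots,X_N$ be subspaces of $M_h$, with repetitions allowed. Let
$\mathcal A_i:X_i\to X_i'$ be the operator of $a_h$ on $X_i$, let $\mathcal R_i$ be
a linear approximation of $\mathcal A_i^{-1}$, and let $\mathcal P_i$ be the
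$a_h$-orthogonal projection onto $X_i$. Denote by $\Sigma_i$ the set of elements on
whose boundary some function of $X_i$ is nonzero. The associated operator
$\mathcal B_h:M_h'\to M_h$ is defined as follows.
\begin{center}
\framebox{\begin{minipage}{105mm}
Given $b\in M_h'$, start from $\mu=0$.\\
1. For $i=1,\dots,N$: \ $\mu\leftarrow\mu+\mathcal R_i(b-\mathcal A_h\mu)|_{X_i}$.\\
2. For $i=N,\dots,1$: \ $\mu\leftarrow\mu+\mathcal R_i^t(b-\mathcal A_h\mu)|_{X_i}$.\\
Return $\mathcal B_hb=\mu$.
\end{minipage}}
\end{center}
The algorithm of \cite{LXZ} with Gauss--Seidel smoothing corresponds to the spans
of the single nodal basis functions of $M_h$, followed by $I_hV_h$.

\begin{assumption}\label{as:solver}
There are $\omega<1$ and $\nu$ such that
$\norm{I-\mathcal R_i\mathcal A_i}_{\mathcal A_i}\leqslant\omega$ for all $i$, and
each element belongs to at most $\nu$ of the sets $\Sigma_i$.
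\end{assumption}

We have $I-\mathcal B_h\mathcal A_h=\mathcal E^*\mathcal E$, where $\mathcal E$ is
the error operator of step 1 and the adjoint refers to $a_h$. Let
$\theta_1\leqslant\theta_2\leqslant\dots\leqslant1$ be the eigenvalues of
$\mathcal B_h\mathcal A_h$ and put $K=1/\theta_1$, so that
\[
\en{I-\mathcal B_h\mathcal A_h}=1-\frac1K .
\]
The next comparison is of a standard type \cite{GO,XZ}. We include the proof since
both directions are needed.

\begin{lem}\label{lem:compare}
Under Assumption \ref{as:solver},
$a_h(\mathcal B_h\mathcal A_h\lambda,\lambda)\sim\sum_i\en{\mathcal P_i\lambda}^2$ on
$M_h$. In particular, if $\lambda=\sum_i\lambda_i$ with $\lambda_i\in X_i$ and
$\sum_i\en{\lambda_i}^2\leqslant K_0\en\lambda^2$, then
\begin{equation}\label{eq:lions}
a_h(\mathcal B_h\mathcal A_h\lambda,\lambda)\gtrsim K_0^{-1}\en\lambda^2 .
\end{equation}
\end{lem}
\begin{proof}
Put $e_0=\lambda$, $s_i=\mathcal R_i\mathcal A_i\mathcal P_ie_{i-1}$ and
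$e_i=e_{i-1}-s_i$. Then $\en{s_i}\leqslant2\en{\mathcal P_ie_{i-1}}$ and
\[
\Delta:=a_h(\mathcal B_h\mathcal A_h\lambda,\lambda)=\en{e_0}^2-\en{e_N}^2
\geqslant(1-\omega^2)\sum_i\en{\mathcal P_ie_{i-1}}^2 .
\]
The upper bound follows from
\[
\Delta\leqslant2a_h(\lambda,\lambda-e_N)=2\sum_ia_h(\mathcal P_i\lambda,s_i)
\lesssim\Big(\sum_i\en{\mathcal P_i\lambda}^2\Big)^{1/2}\Delta^{1/2}.
\]
For the lower bound, write
$\mathcal P_i\lambda=\mathcal P_ie_{i-1}+\mathcal P_i\sum_{j<i}s_j$. Since
$\en{\mathcal P_i\mu}^2\leqslant\sum_{T\in\Sigma_i}a_T(\mu,\mu)$, the squared norms
of the last terms add up to at most $\nu^2\sum_j\en{s_j}^2\lesssim\Delta$. Finally,
\eqref{eq:lions} follows from $\en\lambda^2=\sum_ia_h(\mathcal P_i\lambda,\lambda_i)$
and the Cauchy--Schwarz inequality.
\end{proof}

Taking $\lambda\in X_i$ shows that the largest eigenvalue is $\sim1$. Hence $K$ is
also equivalent to the condition number of $\mathcal B_h\mathcal A_h$.

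\section{Two-level algorithm}\label{sec:alg}
\subsection{Algorithm description}

For every vertex $z$, including those on $\partial\Omega$, let
\[
M_z=\{\mu\in M_h:\mu|_F=0\text{ for all faces }F\not\ni z\}.
\]
The new auxiliary spaces are counted by the numbers
\begin{equation}\label{eq:m}
\begin{array}{llll}
d=2:&m_+=k\bmod2,&m_-=0,&m_0=0;\\[2pt]
d=3:&m_+=\lceil k/2\rceil-\lfloor k/3\rfloor,&
m_-=\lfloor k/2\rfloor-\lfloor k/3\rfloor,&m_0=\lfloor k/3\rfloor .
\end{array}
\end{equation}
Note that $m_+=0$ exactly when $k=0$, or $d=2$ and $k$ is even. For $d=3$, we have
$m_-=0$ exactly when $k\in\{0,1,3\}$. Let $\J_+,\J_-,\J_0$ be disjoint index sets of
these sizes, with union $\J$. We define a prolongation $J_j$ for each
$j\in\J_+\cup\J_-$.

For $d=2$ and odd $k$, the only prolongation is $J_j:\bm N_h\to M_h$,
\begin{equation}\label{eq:J2}
(J_j\bm w)|_F(\bm x)=\bm w(\bm x_F)\cdot(\bm x-\bm x_F).
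\end{equation}

Now let $d=3$. For a triangle $F$, let $\mathcal Q(F)$ be the $L^2(F)$-orthogonal
complement of $P_k(F)$ in $P_p(F)$. As is known \cite{CDS},
\begin{equation}\label{eq:restr}
\text{restriction to any edge $e$ of $F$ is a bijection }\mathcal Q(F)\to P_p(e).
\end{equation}
Indeed, both dimensions are $p+1$. If $q\in\mathcal Q(F)$ vanishes on $e$, then
$q=\varphi r$ with $\varphi$ a barycentric coordinate and $r\in P_k(F)$, and
$0=\int_Fqr=\int_F\varphi r^2$ forces $q=0$.

For a linear functional $\ell$ on $P_p([0,1])$, let $\ell_{ab}(u)$ be its value at
$t\mapsto u((1-t)a+tb)$. The functionals in the next lemma depend only on $k$. They
are constructed in Appendix \ref{sec:app}.

\begin{lem}\label{lem:edge}
There are functionals $\ell^j$, $j\in\J$, with the following properties.
\begin{itemize}
\item[(i)] $\ell^j_{ba}=\pm\ell^j_{ab}$ for $j\in\J_\pm$.
\item[(ii)] The evaluations at $a$ and $b$, the $\ell^j_{ab}$ $(j\in\J)$ and the
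$\ell^j_{ba}$ $(j\in\J_0)$ form a basis of $P_p([a,b])'$.
\item[(iii)] For every triangle $F=[a,b,c]$ and $q\in\mathcal Q(F)$, we have
$\ell^j_{ac}(q)=\ell^j_{ab}(q)$ if $j\in\J_+\cup\J_0$, and
$\ell^j_{ac}(q)=-\ell^j_{ab}(q)$ if $j\in\J_-$.
\end{itemize}
\end{lem}

A \emph{corner flux} is a family of numbers $\xi_{abc}=-\xi_{acb}$, indexed by the
ordered triples of vertices that span a face. It is \emph{balanced} if
$\xi_{abc}+\xi_{bca}+\xi_{cab}=0$ on each face. Let $\mathcal C_h$ be the space of
corner fluxes that vanish on boundary faces, and $\mathcal C_h^0$ its subspace of
balanced fluxes. For $\mu\in P_p(F)$, $F=[a,b,c]$, define
\begin{equation}\label{eq:Theta}
(\Theta_j\mu)_{abc}=
\begin{cases}
\ell^j_{ab}(\mu)-\ell^j_{ac}(\mu),&j\in\J_+\cup\J_0,\\
2\ell^j_{bc}(\mu)-\ell^j_{ca}(\mu)-\ell^j_{ab}(\mu),&j\in\J_-.
\end{cases}
\end{equation}
By (i), these are corner fluxes on $F$, and they are balanced for $j\in\J_\pm$. By
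(ii), the edge functionals can be prescribed independently on the three edges, with
zero vertex values. Hence $(\Theta_j)_{j\in\J}$ maps $P_p(F)$ onto the space of all
such tuples of fluxes. This map vanishes on constants, and on $\mathcal Q(F)$ by (i)
and (iii). It therefore has a right inverse with values in the mean-free polynomials
of $P_k(F)$.

We fix such a right inverse on the reference triangle and transport it affinely to
each interior face. This yields operators $E_j:\mathcal C_h^0\to M_h$ ($j\in\J_\pm$)
and $E_j:\mathcal C_h\to M_h$ ($j\in\J_0$), acting face by face, such that
\begin{equation}\label{eq:E}
\Theta_jE_j=I,\qquad\Theta_iE_j=0\ \ (i\ne j),\qquad
\int_FE_j\xi=0\ \text{ on each face }F.
\end{equation}
Finally, define $\Pi:\bm N_h\to\mathcal C_h^0$ and the prolongations by
\begin{equation}\label{eq:J3}
\begin{gathered}
(\Pi\bm w)_{abc}=w_{bc}-\tfrac13(w_{ab}+w_{bc}+w_{ca}),\\
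J_j=E_j\Pi\quad(j\in\J_+),\qquad J_j=E_j\quad(j\in\J_-).
\end{gathered}
\end{equation}

\begin{center}
\framebox{\begin{minipage}{112mm}
\begin{algorithm}\label{algo}
Let $\mathcal B_h$ be the operator of Section \ref{ssec:ssc} for the spaces
\[
M_z\ (\text{all }z),\qquad I_hV_h,\qquad J_j\bm N_h\ (j\in\J_+),\qquad
J_j\mathcal C_h^0\ (j\in\J_-).
\]
Starting from $\lambda^0=0$, iterate
$\lambda^{i}=\lambda^{i-1}+\mathcal B_h(b_h-\mathcal A_h\lambda^{i-1})$.
\end{algorithm}
\end{minipage}}
\end{center}

The space $\mathcal C_h^0$ is a Raviart--Thomas space in the following sense. Call a
triple $(a,b,c)$ of vertices of $T$ \emph{outward} if $(b-a)\times(c-a)$ points out
of $T$. Let $\pi$ run over the three pairs of opposite edges of $T$; each face of
$T$ contains exactly one edge of $\pi$. For $\xi\in\mathcal C_h^0$, let
$\bm q^\pi_\xi$ be the lowest-order Raviart--Thomas field on $T$ whose outflow through
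$[a,b,c]$ is $\xi_{abc}$, where $(a,b,c)$ is outward and $[b,c]\in\pi$. The three
fields sum to zero. Two fields on adjacent elements have the same normal component on
the common face if their pairs share an edge. Thus $\xi$ is an $H(\dv)$ field on a
three-sheeted cover of the mesh, possibly branched along edges. Covers of this kind
are studied in \cite{IJ}.

We call $\Th$ \emph{four-colorable} if its vertices can be given four colors so that
each tetrahedron has all four. Examples are the Kuhn triangulation of a cubic grid and
all barycentric subdivisions. The pairs $\pi$ are then labeled globally by the three
ways of pairing the colors. In that case $\mathcal C_h^0$ is the space of triples of
ordinary Raviart--Thomas fields in $H_0(\dv;\Omega)$ with sum zero.

\subsection{Main results}

We first identify the auxiliary problems.

\begin{pro}\label{pro:aux}
For arbitrary $\tau_T>0$, and all $v\in V_h$, $\bm w\in\bm N_h$, $\xi\in\mathcal C_h^0$,
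\begin{align}
\en{I_hv}^2&\sim|v|_{1,\Omega}^2,\label{eq:grad}\\
\en{J_j\bm w}^2&\sim\sum_{T\in\Th}\big(\norm{\bm w}_T^2+\tau_Th_T^2\norm{\curl\bm w}_T^2\big),
&&j\in\J_+,\label{eq:curl}\\
\en{J_j\xi}^2&\sim\sum_{T\in\Th}h_T^2\sum_\pi\big(\lVert\bm q^\pi_\xi\rVert_T^2
+\tau_Th_T^2\lVert\dv\bm q^\pi_\xi\rVert_T^2\big),&&j\in\J_-.\label{eq:div}
\end{align}
\end{pro}

\begin{assumption}\label{as:penalty}
If $d=3$, then $\tau_T\leqslant\gamma\tau_{T'}$ whenever $T$ and $T'$ share a vertex.
\end{assumption}

\begin{rem}\label{rem:solver}
For Algorithm \ref{algo} one may take $\nu=d+2+m_++m_-$, and the patch problems have
bounded size. By Proposition \ref{pro:aux}, any uniform SPD preconditioners for the
right-hand sides of \eqref{eq:grad}--\eqref{eq:div} satisfy Assumption
\ref{as:solver} after damping by a fixed factor. As in \cite{LXZ}, the auxiliary
solvers are an input to the theory; see Section \ref{ssec:solvers}.
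\end{rem}

\begin{thm}\label{thm:robust}
Under Assumptions \ref{as:solver}--\ref{as:penalty}, Algorithm \ref{algo} satisfies
$K\lesssim1$.
\end{thm}

The other two theorems describe what happens without the new spaces.

\begin{thm}\label{thm:slow}
Let $X_1,\dots,X_N$ and their solvers satisfy Assumption \ref{as:solver}.
\begin{itemize}
\item[(i)] Suppose that $I_hV_h$ is one of the spaces and that every nodal basis
function of $M_h$ lies in one of them. Then $K\lesssim1+\max_T\tau_T$. If $k=0$, or
$d=2$ and $k$ is even, then $K\lesssim1$ for arbitrary $\tau_T>0$.
\item[(ii)] Let $d=2$ and $k$ be odd, or $d=3$ and $k\geqslant1$. Let $\Th$ be
quasi-uniform, $\tau_T=\tau$ and $H\geqslant h$. Suppose that, for each $i$, either
$X_i\subset Z_h$ or the union of the elements in $\Sigma_i$ has diameter at most $H$.
Then
\begin{equation}\label{eq:slow}
\theta_n\lesssim H^2\Big(\frac1{\tau h^2}+n^{2/d}\Big),\qquad1\leqslant n\leqslant\dim M_h .
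\end{equation}
If one arbitrary space of dimension less than $n$ is added, then $1/K$ is still
bounded by the right-hand side of \eqref{eq:slow}.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:spectrum}
Let $m_+\geqslant1$, let $\Th$ be quasi-uniform, and let $\tau_T=\tau\geqslant1$.
Suppose that $\overline\Omega$ is homeomorphic to a closed ball and, if
$m_-\geqslant1$, that $\Th$ is four-colorable. If only the spaces $M_z$ and $I_hV_h$
are used, then under Assumption \ref{as:solver}
\[
\theta_n\sim\tau^{-1}+h^2n^{2/d},\qquad1\leqslant n\leqslant\dim M_h .
\]
In particular $K\sim\min\{\tau,h^{-2}\}$.
\end{thm}

\begin{rem}
In the setting of Theorem \ref{thm:slow}(ii), the algorithm of \cite{LXZ} has
$K\sim\tau$ for $1\leqslant\tau\leqslant h^{-2}$, with no condition on topology or
coloring. Moreover, with blocks of diameter $O(h)$, an additional space can restore
uniformity only if its dimension is at least of order $h^{-d}$. The spaces added in
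Algorithm \ref{algo} have this size.
\end{rem}

\subsection{Convergence analysis}
\subsubsection{Proof of Proposition \ref{pro:aux}}

The main step is to compute $\delta_T$. For $d=2$, traverse the sides $F=[a,b]$ of $T$
counterclockwise and put
\begin{equation}\label{eq:C2}
C_T(\mu)=\sum_{F=[a,b]}\big(\mu|_F(b)-\mu|_F(a)\big).
\end{equation}

\begin{lem}\label{lem:2d}
Let $d=2$ and $\mu\in M(\partial T)$. If $k$ is even, then $\delta_T(\mu)=0$. If $k$ is
odd, then $\delta_T(\mu)^2\sim h_TC_T(\mu)^2$.
\end{lem}
\begin{proof}
The traces of $P_p(T)$ are the continuous piecewise $P_p$ functions on $\partial T$. So
$\delta_T(\mu)=0$ if and only if $\mu$ can be made continuous by adding a multiple $t_i$
of the Legendre polynomial of degree $p$ on the $i$th side. This is the cyclic system
$t_i-(-1)^pt_{i+1}=g_i$, $i\in\mathbb Z/3\mathbb Z$, where the $g_i$ are the jumps of
$\mu$ at the vertices. For odd $p$ it is always solvable. For even $p$ it is solvable if
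and only if $\sum_ig_i=-C_T(\mu)$ vanishes. Seminorms with the same kernel on a finite
dimensional space are equivalent, and scaling completes the proof.
\end{proof}

For $d=3$, let $|\xi|_T$ be the Euclidean norm of the values of a corner flux at the
twelve outward triples of $T$. For each vertex $a$ and each pair $\pi$ of $T$, define
\[
(D_T\xi)_a=\sum_{(b,c):\ (a,b,c)\text{ outward}}\xi_{abc},\qquad
(D_T'\xi)_\pi=\sum_{(a,b,c)\text{ outward},\ [b,c]\in\pi}\xi_{abc}.
\]
These sums have three and four terms, respectively. Put $D_T^j=D_T'$ for $j\in\J_-$,
and $D_T^j=D_T$ otherwise.

\begin{lem}\label{lem:3d}
Let $d=3$ and $\mu\in M(\partial T)$. Then
\begin{equation}\label{eq:split}
\delta_T(\mu)^2\sim h_T^2\sum_{j\in\J}|D_T^j\Theta_j\mu|^2 .
\end{equation}
\end{lem}
\begin{proof}
The operators involved commute with orientation preserving affine maps. By scaling, it
suffices to show that the kernel of $\mathcal D=(D_T^j\Theta_j)_{j\in\J}$ on
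$M(\partial T)$ is $P_T^\partial P_p(T)$.

Let $u\in P_p(T)$. Since $\Theta_j$ vanishes on $\mathcal Q(F)$, we have
$\Theta_jP_T^\partial u=\Theta_ju$, and $\ell^j_{ab}(u)$ has the same value on both faces
through $[a,b]$. For $j\notin\J_-$ the sum $(D_T\Theta_ju)_a$ therefore telescopes to
zero. For $j\in\J_-$, write \eqref{eq:Theta} as
$3\ell^j_{bc}-(\ell^j_{ab}+\ell^j_{bc}+\ell^j_{ca})$. The sum $(D_T'\Theta_ju)_\pi$ takes
one triple from each face, and the two faces through an edge traverse it in opposite
directions. So both parts cancel by Lemma \ref{lem:edge}(i). Thus
$P_T^\partial P_p(T)\subset\ker\mathcal D$.

Next we find the rank of $\mathcal D$. The fluxes $\Theta_j\mu$ can be prescribed
independently for each $j$ and on each face. Fluxes supported on one face show that $D_T$
maps all fluxes onto $\mathbb R^4$, and the balanced ones onto the vectors with sum zero.
Likewise, $D_T'$ maps the balanced fluxes onto the vectors in $\mathbb R^3$ with sum zero.
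As $m_++m_-+2m_0=k$,
\[
\operatorname{rank}\mathcal D=3m_++2m_-+4m_0=2k+m_+ .
\]

Finally, $\dim M(\partial T)=2p(p+1)$, and the traces of $P_p(T)$ form a space of
dimension $2p^2+2$. Hence $P_T^\partial P_p(T)$ has codimension $2k+\kappa$, where
$\kappa$ is the dimension of the space of traces $u$ with $u|_F\in\mathcal Q(F)$ on all
faces. It remains to show $\kappa\leqslant m_+$. For such a trace and distinct vertices
$a,b,c$, put $u_{abc}(t)=u(t_1a+t_2b+t_3c)$ on the reference triangle. By
\eqref{eq:restr}, this function is unchanged when one of its three vertices is replaced by
the fourth vertex of $T$. If $T=[a,b,c,z]$, this gives
\[
u_{abc}=u_{abz}=u_{acz}=u_{acb}.
\]
So $u$ is determined by its restriction to one face $F$, and this restriction is invariant
under all permutations of the vertices. The invariant elements of $\mathcal Q(F)$ form a
space of dimension $m_+$ (Appendix \ref{sec:app}).
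\end{proof}

By \eqref{eq:E} and scaling, $|E_j\xi|_{h,\partial T}^2\sim h_T|\xi|_T^2$. Lemmas
\ref{lem:energy} and \ref{lem:3d} then give
\begin{equation}\label{eq:Ej}
a_T(E_j\xi,E_j\xi)\sim h_T\big(|\xi|_T^2+\tau_T|D_T^j\xi|^2\big),\qquad j\in\J .
\end{equation}

\begin{proof}[Proof of Proposition \ref{pro:aux}]
Relation \eqref{eq:grad} follows from \eqref{eq:energy}, because $\delta_T(I_hv)=0$ and
$|I_hv|_{h,\partial T}\sim|v|_{1,T}$. For $d=2$ we have
$|J_j\bm w|_{h,\partial T}\sim\norm{\bm w}_T$ and $C_T(J_j\bm w)=\int_T\curl\bm w$, so
Lemma \ref{lem:2d} gives \eqref{eq:curl}.

Let $d=3$, and let $\varphi_a$ be the barycentric coordinates of $T$. The circulations of
$\bm w$ around the three outward faces at $a$ have the same sum as the three numbers
$w_{bc}$. By Stokes' theorem,
\begin{equation}\label{eq:DPi}
(D_T\Pi\bm w)_a=\frac23\sum_{F\ni a}\int_F\curl\bm w\cdot\bm n
=2|T|\,\nabla\varphi_a\cdot\curl\bm w .
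\end{equation}
Hence $h_T|D_T\Pi\bm w|^2\sim h_T^2\norm{\curl\bm w}_T^2$. If $|\Pi\bm w|_T=0$, then
$\curl\bm w=0$ on $T$, and \eqref{eq:J3} gives $\bm w|_T=0$. So
$h_T|\Pi\bm w|_T^2\sim\norm{\bm w}_T^2$ by scaling, and \eqref{eq:curl} follows from
\eqref{eq:Ej}. So does \eqref{eq:div}, since
$\sum_\pi\lVert\bm q_\xi^\pi\rVert_T^2\sim h_T^{-1}|\xi|_T^2$ and
$\int_T\dv\bm q^\pi_\xi=(D_T'\xi)_\pi$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:robust}}

We shall split functions into pieces attached to vertices, edges or faces, each piece being
supported on the faces that contain its simplex. Such a piece lies in $M_z$ for any vertex
$z$ of that simplex, and we assign it to one of them. Each vertex receives a bounded number
of pieces, so it suffices to bound the sum of their energies.

For $d=3$ and $j\in\J_+$, the space $E_j\mathcal C_h^0$ is in general larger than
$J_j\bm N_h$. The next lemma shows that the patches make up the difference. The idea of
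assembling an edge element function from potentials on vertex stars is borrowed from the
construction of local cochain projections \cite{FW}.

\begin{lem}\label{lem:star}
Let $d=3$ and $j\in\J_+$, and let Assumption \ref{as:penalty} hold. For
$\xi\in\mathcal C_h^0$ there are $\bm w\in\bm N_h$ and $\mu_z\in M_z$, linear in $\xi$, with
\[
E_j\xi=J_j\bm w+\sum_z\mu_z,\qquad\en{J_j\bm w}^2+\sum_z\en{\mu_z}^2\lesssim\en{E_j\xi}^2 .
\]
\end{lem}
\begin{proof}
Fix a vertex $a$. Since $\Omega$ is Lipschitz, the link $\Gamma_a$ of $a$ is a triangulated
sphere or disc. The edges and vertices of $\partial\Gamma_a$ correspond to the boundary
faces and boundary edges through $a$. The map $(b,c)\mapsto\xi_{abc}$ is a $1$-cochain on
$\Gamma_a$ that vanishes on $\partial\Gamma_a$, and its coboundary has the values
$(D_T\xi)_a$, $T\ni a$. Projecting it orthogonally onto the relative coboundaries, and
taking the potential of least norm, we obtain
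\begin{equation}\label{eq:link}
\xi_{abc}=y_{ab}-y_{ac}+r_{abc},\qquad y_{ab}=0\ \text{ if }[a,b]\subset\partial\Omega .
\end{equation}
As $H^1(\Gamma_a,\partial\Gamma_a;\mathbb R)=0$, the coboundary is injective on the
orthogonal complement, which contains $r$. Only finitely many combinatorial types of links
occur, so
\begin{equation}\label{eq:linkbound}
\sum_by_{ab}^2\lesssim\sum_{T\ni a}|\xi|_T^2,\qquad
\sum_{b,c}r_{abc}^2\lesssim\sum_{T\ni a}|D_T\xi|^2 .
\end{equation}

Having done this at all vertices, put $\beta_{ab}=(y_{ab}+y_{ba})/2$ and
$w_{ab}=(y_{ba}-y_{ab})/2$. Both vanish on boundary edges, and the latter numbers define
$\bm w\in\bm N_h$. Now \eqref{eq:link} reads
\[
\xi_{abc}=\beta_{ab}-\beta_{ac}-w_{ab}-w_{ca}+r_{abc}.
\]
Since $\xi$ is balanced, cyclic summation gives
$2(w_{ab}+w_{bc}+w_{ca})=r_{abc}+r_{bca}+r_{cab}$. Therefore
\begin{equation}\label{eq:three}
\begin{gathered}
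\xi_{abc}=(\Pi\bm w)_{abc}+(\beta_{ab}-\beta_{ac})+r'_{abc},\\
r'_{abc}=r_{abc}-\tfrac13(r_{abc}+r_{bca}+r_{cab}).
\end{gathered}
\end{equation}

Split the second term by keeping $\beta$ on one edge at a time. Each piece is balanced, is
supported on the faces through that edge, and is annihilated by every $D_T$. By
\eqref{eq:Ej} and \eqref{eq:linkbound}, the images of these pieces under $E_j$ have total
energy $\lesssim\sum_Th_T|\xi|_T^2$.

Split $r'\in\mathcal C_h^0$ into its restrictions to single faces. By \eqref{eq:Ej},
\eqref{eq:linkbound} and Assumption \ref{as:penalty}, the total energy of their images is
bounded by a multiple of
\[
\sum_Th_T(1+\tau_T)|r'|_T^2\lesssim\sum_Th_T(1+\tau_T)|D_T\xi|^2\lesssim\en{E_j\xi}^2 .
\]
Collecting the pieces defines the $\mu_z$. The bound for
$J_j\bm w=E_j\xi-\sum_z\mu_z$ follows from the finite overlap of the patches.
\end{proof}

\begin{lem}\label{lem:decomp}
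Under Assumption \ref{as:penalty}, every $\lambda\in M_h$ has a decomposition, linear in
$\lambda$,
\[
\lambda=I_hv+\sum_z\mu_z+\sum_{j\in\J_+\cup\J_-}\lambda_j ,
\]
with $v\in V_h$, $\mu_z\in M_z$ and $\lambda_j$ in the range of $J_j$, such that
\[
\en{I_hv}^2+\sum_z\en{\mu_z}^2+\sum_j\en{\lambda_j}^2\lesssim\en\lambda^2 .
\]
\end{lem}
\begin{proof}
Take $v=\mathcal G_h\lambda$ and $\mu=\lambda-I_hv$. Then $\delta_T(\mu)=\delta_T(\lambda)$,
so \eqref{eq:avg}, \eqref{eq:energy} and \eqref{eq:grad} give
\begin{equation}\label{eq:mu}
\en{I_hv}^2+\sum_Th_T^{-1}\big(\norm\mu_{\partial T}^2+\tau_T\delta_T(\mu)^2\big)
\lesssim\en\lambda^2 .
\end{equation}
We define a remainder $\mu^0$ in three cases.

If $m_+=0$, then $Z_h=M_h$ by Lemmas \ref{lem:2d} and \ref{lem:3d}, and we put $\mu^0=\mu$.

If $d=2$ and $k$ is odd, define $\bm w\in\bm N_h$ by $w_{ab}=\mu|_F(b)-\mu|_F(a)$ for
$F=[a,b]$. Put $\lambda_j=J_j\bm w$ and $\mu^0=\mu-\lambda_j$. Then
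$\norm{\lambda_j}_F\lesssim\norm\mu_F$ and $C_T(\lambda_j)=C_T(\mu)$, so
$\en{\lambda_j}\lesssim\en\lambda$ by \eqref{eq:mu}. On each face, $\mu^0$ has equal values
at the two endpoints.

If $d=3$ and $k\geqslant1$, put $\xi^j=\Theta_j\mu$ and $\mu^0=\mu-\sum_{j\in\J}E_j\xi^j$, so
that $\Theta_j\mu^0=0$ for all $j$. Since $|\xi^j|_T\lesssim h_T^{-1}\norm\mu_{\partial T}$,
relations \eqref{eq:split}, \eqref{eq:Ej} and \eqref{eq:mu} give
$\en{E_j\xi^j}\lesssim\en\lambda$. For $j\in\J_-$ we take $\lambda_j=E_j\xi^j$. For
$j\in\J_+$ we apply Lemma \ref{lem:star}. For $j\in\J_0$ we write $\xi^j=\sum_z\xi^{j,z}$,
where $\xi^{j,z}$ keeps the entries whose first index is $z$. Then $E_j\xi^{j,z}\in M_z$, and
\[
\sum_z|\xi^{j,z}|_T^2=|\xi^j|_T^2,\qquad\sum_z|D_T\xi^{j,z}|^2=|D_T\xi^j|^2 .
\]
So this splitting is stable by \eqref{eq:Ej}.

In all cases $\lVert\mu^0\rVert_F\lesssim\norm\mu_F$, and the restriction of $\mu^0$ to any
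single face, extended by zero, lies in $Z_h$. By \eqref{eq:energy} and \eqref{eq:mu}, these
restrictions have total energy $\lesssim\en\lambda^2$.
\end{proof}

Theorem \ref{thm:robust} now follows from Lemma \ref{lem:decomp} and \eqref{eq:lions}.

\subsubsection{Proof of Theorem \ref{thm:slow}}

The lower bound for $K$ rests on a discrete curl that is defined on all of $M_h$.

\begin{lem}\label{lem:C}
Let $j\in\J_+$. There are linear maps $C_T$ on $M(\partial T)$, with values in $\mathbb R$
for $d=2$ and in $\mathbb R^3$ for $d=3$, such that for $\mu\in M_h$ and $\bm w\in\bm N_h$,
\begin{equation}\label{eq:C}
|C_T(\mu)|^2\lesssim h_T^{d-3}\delta_T(\mu)^2,\qquad\sum_{T\in\Th}C_T(\mu)=0,\qquad
C_T(J_j\bm w)=\int_T\curl\bm w .
\end{equation}
\end{lem}
\begin{proof}
For $d=2$ take \eqref{eq:C2}, and note that each interior side is traversed twice, in opposite
directions. For $d=3$, regard the vertices as position vectors and put
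\[
C_T(\mu)=\frac12\sum_{a\in T}(D_T\Theta_j\mu)_a\,a .
\]
The coefficients sum to zero, so $|C_T(\mu)|\lesssim h_T|D_T\Theta_j\mu|\lesssim\delta_T(\mu)$.
The two elements at an interior face orient it oppositely, so
$\sum_{T\ni a}(D_T\Theta_j\mu)_a=0$ for each $a$. This gives the second relation. The third
follows from \eqref{eq:DPi} and $\sum_aa\otimes\nabla\varphi_a=I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
(i) Expand $\lambda-I_h\mathcal G_h\lambda$ in the nodal basis and assign each term to a space
that contains it. By Lemma \ref{lem:energy},
$a_T(\mu,\mu)\lesssim(1+\tau_T)h_T^{-1}\norm\mu_{\partial T}^2$. The factor $1+\tau_T$ can be
dropped if $m_+=0$, since then $\delta_T\equiv0$. The claim follows from the $L^2$-stability of
the nodal basis, \eqref{eq:mu} and \eqref{eq:lions}; note that \eqref{eq:mu} does not use
Assumption \ref{as:penalty}.

(ii) The domain contains $n$ disjoint balls $B_m$ with centers $\bm y_m$ and radius
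$L\sim n^{-1/d}$. Since all eigenvalues are at most one, we may assume $L\geqslant C_0H$ with a
large fixed $C_0\geqslant4$. Fix a smooth field $\hat{\bm w}$, supported in $\{|\bm x|<1/2\}$,
with $\curl\hat{\bm w}\ne0$. For $t\in\mathbb R^n$ put
\[
\bm w=\sum_{m=1}^nt_m\hat{\bm w}\Big(\frac{\cdot-\bm y_m}L\Big),\qquad\psi=\curl\bm w,
\]
and define $\lambda_t\in M_h$ by
\[
a_h(\lambda_t,\mu)=g(\mu):=\sum_{T\in\Th}\psi(\bm x_T)\cdot C_T(\mu),\qquad\forall\mu\in M_h .
\]
On $B_m$ we have $|\psi|\lesssim|t_m|L^{-1}$ and $|\nabla\psi|\lesssim|t_m|L^{-2}$.

We first bound the projections of $\lambda_t$. If $X_i\subset Z_h$, then
$\mathcal P_i\lambda_t=0$ by \eqref{eq:C}. For any other $i$ with $\mathcal P_i\lambda_t\ne0$,
some element of $\Sigma_i$ meets the support of $\psi$, so all of them lie in one ball $B_m$.
Fix $T_i\in\Sigma_i$. For $\mu\in X_i$, the first two relations in \eqref{eq:C} give
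\[
g(\mu)^2=\Big(\sum_{T\in\Sigma_i}\big(\psi(\bm x_T)-\psi(\bm x_{T_i})\big)\cdot C_T(\mu)\Big)^2
\lesssim\#\Sigma_i\,\frac{t_m^2H^2}{L^4}\,\frac{h^{d-2}}\tau\,\en\mu^2 .
\]
The numbers $\#\Sigma_i$ that belong to one ball add up to $\lesssim(L/h)^d$. Hence
\begin{equation}\label{eq:up}
\sum_i\en{\mathcal P_i\lambda_t}^2\lesssim|t|^2L^{d-4}\frac{H^2}{\tau h^2}.
\end{equation}

Next let $\bm w_h\in\bm N_h$ be the canonical interpolant of $\bm w$. It vanishes on the
elements that are not contained in one of the balls. On $T\subset B_m$ we have
$|\bm w_h|\lesssim|t_m|$ and, by the commuting property of the interpolant,
$|\curl\bm w_h-\psi(\bm x_T)|\lesssim|t_m|hL^{-2}$. Thus \eqref{eq:C} and \eqref{eq:curl} yield
\begin{gather*}
g(J_j\bm w_h)=|t|^2L^{d-2}\big(\norm{\curl\hat{\bm w}}_{\mathbb R^d}^2+O(h/L)\big),\\
\en{J_j\bm w_h}^2\lesssim|t|^2L^d(1+\tau h^2L^{-2}).
\end{gather*}
For $C_0$ large enough and $t\neq0$, it follows that
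\begin{equation}\label{eq:down}
\en{\lambda_t}^2\geqslant\frac{g(J_j\bm w_h)^2}{\en{J_j\bm w_h}^2}
\gtrsim\frac{|t|^2L^{d-4}}{1+\tau h^2L^{-2}} .
\end{equation}

So the $\lambda_t$ form a space of dimension $n$. On this space Lemma \ref{lem:compare},
\eqref{eq:up} and \eqref{eq:down} give
\[
a_h(\mathcal B_h\mathcal A_h\lambda_t,\lambda_t)\lesssim
H^2\Big(\frac1{\tau h^2}+\frac1{L^2}\Big)\en{\lambda_t}^2 ,
\]
and \eqref{eq:slow} follows from the min-max principle. If a space of dimension less than $n$ is
added, we choose $t\ne0$ such that $\lambda_t$ is $a_h$-orthogonal to it. Then \eqref{eq:up} is
unchanged.
\end{proof}

\begin{rem}
None of the N\'ed\'elec spaces in Algorithm \ref{algo} can be omitted. Indeed, by \eqref{eq:E}
the functional $g$ vanishes on the range of $J_i$ for $i\ne j$, so \eqref{eq:slow} remains true
when all these ranges are used. On four-colorable meshes the same holds for each $j\in\J_-$. One
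takes $C_T(\mu)=h(D_T'\Theta_j\mu)_{\pi}$ for the first sheet $\pi$, replaces $\curl$ by $\dv$, and
tests with $h^{-1}J_j(\bm w_h,-\bm w_h,0)$, where $\bm w_h$ is now the Raviart--Thomas interpolant.
\end{rem}

\subsubsection{Proof of Theorem \ref{thm:spectrum}}

Let $\Lambda_h^l$ be the space of Whitney $l$-forms with vanishing boundary trace, and $\dd$ the
exterior derivative. Thus $\Lambda_h^0=V_h$, $\Lambda_h^1=\bm N_h$ and, for $d=3$, $\Lambda_h^2$ is
the Raviart--Thomas space. Let $\Lambda_h^{l,\perp}$ be the $L^2$-orthogonal complement of the
kernel of $\dd$ in $\Lambda_h^l$.

\begin{lem}\label{lem:weyl}
For $0\leqslant l<d$ and $n\geqslant1$, the space $\Lambda_h^{l,\perp}$ has a subspace of
codimension less than $n$ on which $\norm v_\Omega\lesssim n^{-1/d}\norm{\dd v}_\Omega$.
\end{lem}
\begin{proof}
We use two known results for Lipschitz domains. First, if an $L^2$ form on $\mathbb R^d$ is the
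exterior derivative of an $L^2$ form supported in $\overline\Omega$, then it has a potential with
components in $H_0^1(\Omega)$, whose $H^1$-norm is bounded by a multiple of its own $L^2$-norm
\cite{CM}. Second, there are projections $\pi_h$ onto the spaces $\Lambda_h^l$, uniformly bounded
in $L^2$, that commute with $\dd$ on forms with vanishing trace \cite{CW}.

For $v\in\Lambda_h^{l,\perp}$, let $\tilde v$ be the $H_0^1$ potential of $\dd v$ of least norm. It
is linear in $v$, and $\norm{\tilde v}_{1,\Omega}\lesssim\norm{\dd v}_\Omega$. Since
$\dd\pi_h\tilde v=\dd v$, we have
$\norm v_\Omega\leqslant\norm{\pi_h\tilde v}_\Omega\lesssim\norm{\tilde v}_\Omega$. Now require
$\tilde v$ to be orthogonal to the first $n-1$ eigenfunctions of the componentwise Dirichlet
Laplacian. Its $n$th eigenvalue is $\gtrsim n^{2/d}$, by comparison with a cube containing
$\Omega$. Hence $\norm{\tilde v}_\Omega\lesssim n^{-1/d}|\tilde v|_{1,\Omega}$.
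\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
Theorem \ref{thm:slow} with $H=2h$ gives the upper bound, and also
$\theta_n\geqslant\theta_1\gtrsim\tau^{-1}$. It remains to prove $\theta_n\gtrsim h^2n^{2/d}$.

Decompose $\lambda$ by Lemma \ref{lem:decomp}. For $j\in\J_-$, the coloring and \eqref{eq:div} let
us split $\lambda_j$ stably into two terms $h^{-1}J_j(\bm q,0,-\bm q)$ and
$h^{-1}J_j(0,\bm q',-\bm q')$ with $\bm q,\bm q'\in\Lambda_h^2$. Apart from terms in $I_hV_h$ and
the $M_z$, we are left with $m=m_++2m_-$ terms of the form $Jw$. Here $w\in\Lambda_h^l$,
$1\leqslant l<d$, is linear in $\lambda$, and $(Jw)|_F$ depends only on the trace of $w$ on $F$.
Moreover $\en{Jw}\lesssim\en\lambda$, and by Proposition \ref{pro:aux},
\[
\en{J\cdot}^2\sim\norm\cdot_\Omega^2+\tau h^2\norm{\dd\,\cdot}_\Omega^2\quad\text{on }\Lambda_h^l .
\]

By the assumption on $\Omega$, closed forms in $\Lambda_h^l$ are exact. So there is an orthogonal
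decomposition $w=\dd v+w'$ with $v\in\Lambda_h^{l-1,\perp}$ and $w'\in\Lambda_h^{l,\perp}$. Expand
$v$ and $w'$ in the Whitney bases. If $\phi_e$ is the basis form of a simplex $e$, the traces of
$\phi_e$ and $\dd\phi_e$ vanish on the faces that do not contain $e$. We thus obtain a splitting of
$Jw$ into the spaces $M_z$. By the inverse inequality, the $L^2$-stability of the bases and
$\dd\dd=0$, its total energy is bounded by a multiple of
\[
h^{-2}\norm v_\Omega^2+\tau\norm{w'}_\Omega^2 .
\]
Let $n'=\lceil n/(2m)\rceil$. By Lemma \ref{lem:weyl}, after imposing at most $2(n'-1)$ linear
conditions on $\lambda$, this quantity is
\[
\lesssim h^{-2}n'^{-2/d}\big(\norm w_\Omega^2+\tau h^2\norm{\dd w}_\Omega^2\big)
\lesssim h^{-2}n^{-2/d}\en\lambda^2 .
\]
In total we have imposed at most $2m(n'-1)<n$ conditions. As $n\lesssim h^{-d}$, estimate
\eqref{eq:lions} holds with $K_0\lesssim h^{-2}n^{-2/d}$ on a subspace of codimension less than $n$.
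The min-max principle completes the proof.
\end{proof}

\section{Applications}\label{sec:appl}
\subsection{Linear traces}

For $k=1$, Algorithm \ref{algo} has a single new auxiliary space, and its prolongation is
\eqref{eq:J2} in three dimensions as well. To see this, let $\ell$ be the only edge functional. By
its symmetry, $\ell_{ab}(\mu)=\ell(1)(\mu(a)+\mu(b))/2$ for linear $\mu$, and $\ell(1)\ne0$ because
$\Theta_j$ is onto. With the normalization $\ell(1)=-2$ we get
$(\Theta_j\mu)_{abc}=\mu(c)-\mu(b)$. On the other hand,
$(\Pi\bm w)_{abc}=\bm w(\bm x_F)\cdot(c-b)$. The $H(\curl)$ problem therefore acts on the
tangential gradients of the numerical trace.

\subsection{Auxiliary solvers and over-penalization}\label{ssec:solvers}

On quasi-uniform meshes with $\tau_T=\tau$, the form \eqref{eq:curl} is equivalent to
$\norm{\bm w}_\Omega^2+\tau h^2\norm{\curl\bm w}_\Omega^2$. If the mesh is also four-colorable,
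\eqref{eq:div} is equivalent to $h^2$ times two copies of the analogous $H(\dv)$ form. These are the
problems for which the multigrid method of \cite{AFW} and the preconditioners of \cite{HX} were
designed. Under the hypotheses of those papers, they provide the solvers of Remark
\ref{rem:solver}.

The over-penalized choice $\alpha_T=h_T^{-3}$ satisfies Assumption \ref{as:penalty} on every shape
regular mesh, and turns \eqref{eq:curl} into the squared norm of $H(\curl;\Omega)$. For
$m_+\geqslant1$ and quasi-uniform meshes, the algorithm of \cite{LXZ} then has $K\sim h^{-2}$,
whereas Algorithm \ref{algo} has $K\lesssim1$.

Without a coloring, \eqref{eq:div} can be treated as a network problem. The form
$\sum_Th_T(|\xi|_T^2+\tau_T|D_T'\xi|^2)$ on $\mathcal C_h$ has $\mathcal C_h^0$ as an orthogonal
summand, the complement being the fluxes with $\xi_{abc}=\xi_{bca}=\xi_{cab}$. It is the energy of a
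circulation in a resistor network whose nodes are the pairs $(T,\pi)$ and one ground node. A
randomized solver of nearly linear cost for such problems is given in \cite{KOSZ}. We do not
construct a solver for \eqref{eq:curl} with general weights on graded tetrahedral meshes.

\subsection{Application to weak Galerkin and related methods}

Section \ref{sec:alg} uses the HDG method only through \eqref{eq:energy}. Its results therefore hold
for every trace system whose element forms satisfy this equivalence.

For the WG method of \cite{MWY} with the same polynomial spaces, the weak gradient of $(u,\lambda)$
is the field $\bm\sigma(u,\lambda)$ of \eqref{eq:sigma} with $\bm a=I$. Its condensed element form is
thus equivalent to \eqref{eq:aT} with $\bm a=I$, and \eqref{eq:energy} holds for all $\tau_T>0$.

For $\bm a=I$, the second line of \eqref{eq:sigma} also gives
$\norm{\bm\sigma(u,\lambda)-\nabla u}_T\lesssim h_T^{-1/2}\lVert P_T^\partial u-\lambda\rVert_{\partial T}$.
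Hence, for $\tau_T\geqslant1$, the equivalence \eqref{eq:energy} holds for any symmetric method whose
element form before condensation is uniformly equivalent to
\[
\norm{\nabla u}_T^2+\tau_Th_T^{-1}\lVert P_T^\partial u-\lambda\rVert_{\partial T}^2 .
\]
For piecewise constant $\bm a$, this covers the mixed-order HHO method \cite{CDE}, and the primal
method of \cite{Lehrenfeld,Oikawa1} once $\tau_T$ exceeds a sufficiently large constant.

\appendix
\section{Construction of the edge functionals}\label{sec:app}

We prove Lemma \ref{lem:edge}. The decomposition of $\mathcal Q(F)$ into irreducible representations
and its multiplicities are known \cite{CDS}; the short count is repeated for completeness.

Fix $F=[a,b,c]$ and $\mathcal Q=\mathcal Q(F)$. By \eqref{eq:restr}, the map
$\ell\mapsto\ell_{ab}|_{\mathcal Q}$ identifies the functionals on $P_p([0,1])$ with $\mathcal Q'$.
The group $S_3$ of affine maps that permute $a,b,c$ acts on $\mathcal Q'$ by
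$(g\ell)(q)=\ell(q\circ g)$, and $g\ell_{ab}=\ell_{g(a)g(b)}$. Its irreducible real representations
are the trivial one, the sign, and one of dimension two.

Let $\epsilon_a,\epsilon_b,\epsilon_c\in\mathcal Q'$ be the vertex evaluations and $\bar\epsilon$
their mean. By \eqref{eq:restr}, $\epsilon_a\ne\epsilon_b$. So
$U=\operatorname{span}\{\epsilon_a-\bar\epsilon,\epsilon_b-\bar\epsilon\}$ is a copy of the
two-dimensional representation. Decompose an invariant complement $U^c$ of $U$ into irreducible
summands. Index the trivial ones by $\J_+$, the sign ones by $\J_-$ and the others by $\J_0$. In each
summand choose $\ell^j_{ab}\ne0$, fixed by the transposition $(b\,c)$ if $j\in\J_0$.

Applying $(a\,b)$ and using \eqref{eq:restr} gives (i). Applying $(b\,c)$ gives (iii) on $F$, and
hence on every ordered triangle by affine invariance. For $j\in\J_0$ the functionals $\ell^j_{ab}$
and $\ell^j_{ba}$ are independent, since otherwise they would span an invariant line. So the chosen
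functionals, together with these $\ell^j_{ba}$, form a basis of $U^c$. The invariant vector
$\bar\epsilon$ lies in $U^c$, and therefore $\epsilon_a,\epsilon_b$ complete this basis. This is (ii).

To count the summands, take $F$ equilateral and centered at $0\in\mathbb C$. Passing to leading terms
identifies $\mathcal Q$, as a representation, with the homogeneous polynomials of degree $p$, and
$\mathcal Q'$ is isomorphic to $\mathcal Q$. The rotation by $2\pi/3$ multiplies
$\zeta^i\bar\zeta^{\,p-i}$ by a cube root of unity, which differs from $1$ exactly when $3\nmid2i-p$.
This happens for $2\lfloor k/3\rfloor+2$ of the indices $0\leqslant i\leqslant p$. So there are
$\lfloor k/3\rfloor+1$ two-dimensional summands, including $U$. Each contributes one even and one odd
functional under $(a\,b)$. Since $P_p([a,b])'$ has $\lceil k/2\rceil+1$ even and
$\lfloor k/2\rfloor+1$ odd dimensions, the index sets have the sizes stated in \eqref{eq:m}. In
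particular, the $S_3$-invariant subspace of $\mathcal Q$ has dimension $m_+$.

\end{document}
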